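# Orbital Motion Meets Federated Learning: Crossing Aggregations, Size-Independent Consensus, and Optimal Idle Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fed-Span trains a model over a low Earth orbit (LEO) constellation by combining local aggregations inside virtual constellations (VCs) with a global aggregation over a spanning tree. We ask whether orbital motion can replace that tree, and how long satellites should then idle between aggregations. For a Walker-Delta shell of $N$ satellites, we show that the best consensus gap of a short-range aggregation converges to a positive constant $\gamma$ that depends only on the inclination $\iota$. For $\iota\le60^\circ$, it equals $\frac12\tan^4(\iota/2)$. It is attained by pairing satellites whose paths cross, which needs one laser terminal per satellite. With $L$ such aggregations per half orbit, halving the disagreement takes $\Theta(L+1/(\gamma L))$ half orbits, for $L$ up to the number of satellites per plane. Frequent aggregation therefore slows consensus in wall-clock time, by a factor as large as order $\sqrt N$. The best choice is $L\asymp\gamma^{-1/2}$. For $\iota\le60^\circ$, no short-range protocol with a bounded number of rounds beats it by more than an absolute constant factor. Finally, we show that consensus and learning remain possible at link range of order $N^{-2/3}$, where no spanning tree exists at any instant.

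**Index Terms**—LEO satellites, federated learning, gossip, idle times, spectral gap, hypocoercivity.

## I. Introduction

Federated learning (FedL) lets satellites train a common machine learning (ML) model without downloading their data. In Fed-Span, Nadimi *et al.* [1] carry out every aggregation in space over inter-satellite laser links (ISLLs). Satellites are grouped into VCs, which average their models locally, and a tree spanning the constellation periodically reconciles the VCs. The VCs can be re-formed as satellites move, and the idle time before each aggregation is a design variable.

### A. Motivation and Related Work

In [1], motion is something the network must accommodate, and idle time enters the convergence bound only through its product with model drift. Yet an idle satellite carries its model at almost 8 km/s. This raises a first question: *can local aggregations and orbital motion alone do the work of the global tree?*

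Decentralized satellite schemes such as DFedSat [2] and ORBITALIF [3] average within each orbital plane and then gossip between planes. On the ring of $P$ planes used in [2], one gossip step has spectral gap $\Theta(P^{-2})$. Gossip on a static geometric network of range $r$ has a similar limit of $O(r^2)$ [4]. One-peer topologies with a size-independent gap exist [5], but they assume that any two nodes can be linked.

Mobility can lift such limits. Motion along random great circles increases network capacity [6], and vehicle mobility can accelerate hierarchical FedL [7]. The closest work is that of Sarwate and Dimakis [8]. They show that mixed horizontal and vertical mobility accelerates gossip, whereas mobility in a single direction does not. Their theorems redraw all positions independently in every round. They observe in simulations that mobility helps less per message when positions are correlated, and leave that case open. Satellite trajectories are deterministic and periodic, so a second question arises: *how long should satellites wait between aggregations?*

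### B. Overview and Summary of Contributions

We answer both questions for Walker-Delta shells.

- We determine the limiting optimal gap of one short-range aggregation, over all ways of forming VCs, and attain it with VCs of size two (Theorem 1 and Proposition 1). This replaces the gaps $\Theta(P^{-2})$ and $O(r^2)$ above by a constant. It matches the order of [5] using links of length $O(N^{-1/2})$.
- We determine the consensus time as a function of the idle time, up to absolute constants (Theorem 2). For inclinations up to $60^\circ$, its minimum matches a lower bound that also covers protocols with memory and relaying (Proposition 2).
- We obtain a positive gap polynomially below the connectivity threshold (Theorem 3), and a non-convex ML guarantee without global aggregation (Corollary 1).

Several ideas come from elsewhere. Torus descriptions of Walker shells are used in coverage analysis, for example in [9]. The coefficients in our spectrum have been studied asymptotically in [10]. The slowdown caused by frequent projections is the mechanism of the quantum Zeno effect [11], and our converse uses a union bound for projections of the kind found in [12]. Theorem 2 adapts the modified-energy method of hypocoercivity [13]. Its square-root speed-up parallels Taylor dispersion [14] and lifted Markov chains [15].

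## II. System Model

### A. Walker-Delta Shell

We scale the orbital sphere to radius one and the orbital period to $2\pi$. The shell has $P\ge4$ planes with $S\ge4$ satellites each, so $N=PS$. Its inclination is $\iota\in(0,\pi/2)$; retrograde shells follow by reflection. Define

$$a=\tan^2(\iota/2),\qquad h=2\pi/P+2\pi/S .$$

Satellite $n$ has a label $p_n=(\varphi_n,u_n)$ on the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, which records its ascending node and initial phase. The labels form the group $\mathcal G$ generated by $(0,2\pi/S)$ and $(2\pi/P,2\pi q/N)$, where the integer $q$ is the phasing factor. At time $t$, a label $p=(\varphi,u)$ has phase $\theta=u+t$ and position

$$x(p,t)=\big(e^{i\varphi}(\cos\theta+i\cos\iota\sin\theta),\ \sin\iota\sin\theta\big)\in\mathbb C\times\mathbb R. \tag{1}$$

Distances are geodesic, and $x$ is 1-Lipschitz in each of $\varphi,u,t$. Since $x(p,t+\pi)=-x(p,t)$, all distances repeat every half orbit. We call a half orbit an *epoch*.

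### B. VCs and Local Aggregations

A *local round* at time $t$ partitions the satellites into VCs of diameter at most the link range $r$, and replaces each model by its VC average. Singleton VCs stay silent. We assume equal dataset sizes and instantaneous aggregations. Round times and VCs may be random, but do not depend on the data.

Averaging acts coordinatewise, so we consider $f\in\mathbb C^N$ with inner product $\langle f,g\rangle=\frac1N\sum_nf_n\overline{g_n}$. The *disagreement* is $\mathcal D(f)=\|f-\langle f,\mathbf 1\rangle\mathbf 1\|^2$. A local round is an orthogonal projection $W$ that fixes constants, and hence

$$\mathcal D(f)-\mathcal D(Wf)=\|(I-W)f\|^2. \tag{2}$$

**Definition 1 (Gap and Halving Time).** The *gap* of a random local round is the largest $\rho$ such that $\mathbb E\mathcal D(Wf)\le(1-\rho)\mathcal D(f)$ for all $f$. For a schedule drawn independently and identically in each epoch, the *halving time* $K^\star$ is the least number of epochs after which the expected disagreement is at most $\mathcal D(f)/4$, for every initial $f$.

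**Remark 1 (Scope).** As in [1], any two satellites within range may be linked, including satellites heading in different directions. We do not model terminal acquisition time. When a constellation-wide tree is available, it aggregates far faster than orbital motion can. Our subject is what can be achieved without one.

## III. Crossing Aggregations

### A. The Crossing Map

Each interior point of the latitude band covered by the shell is occupied by two labels, one northbound and one southbound. To exchange them, let

$$b(\xi)=\frac{\xi-a}{1-a\xi},\qquad \Gamma(\theta)=\big(\arg b(-e^{2i\theta}),\ \pi-2\theta\big),\qquad \psi_t(p)=p+\Gamma(u+t).$$

Let $\mu_{m,j}\in\mathbb R$ be the coefficient of $\xi^j$ in the Fourier series of $b(\xi)^m$ on $|\xi|=1$. For the character $\chi(\varphi,u)=e^{i(m\varphi+ju)}$, define

$$\gamma_\chi=\frac{1-\mu_{m,j}}2,\qquad \gamma=\inf_{\chi\ne1}\gamma_\chi. \tag{3}$$

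We give $\mathbb T^2$ its uniform probability measure and put $R_tG=\frac12(G-G\circ\psi_t)$.

**Lemma 1 (Spectrum of Crossings).** *The map $\psi_t$ is a measure-preserving involution, and $x(p',t)=x(p,t)$ exactly when $p'\in\{p,\psi_t(p)\}$. The operator $R_t$ is an orthogonal projection on $L^2(\mathbb T^2)$, and*

$$R_t\chi=\frac{1-g_\chi(\theta)}2\,\chi,\qquad g_\chi(\theta)=b(\xi)^m\xi^{-j},\quad \xi=-e^{2i\theta}. \tag{4}$$

*Moreover, $\|R_t\chi\|_{L^2}^2=\gamma_\chi$ for every $t$, and $\frac1\pi\int_0^\pi R_t\chi\,dt=\gamma_\chi\chi$.*

*Proof:* See Appendix A.

### B. The Crossing Rule

*1) Timing.* We divide each epoch into $L$ equal slots. Round $\ell$ takes place at a time $t_\ell$ drawn uniformly from $[\pi(\ell-1)/L,\pi\ell/L)$. The mean idle time between aggregations is thus $\pi/L$.

*2) VC Formation.* The tiles $\mathcal T_n=p_n+[-\frac\pi P,\frac\pi P)\times[-\frac\pi S,\frac\pi S)$ partition $\mathbb T^2$. The set $U_t=\{p:|\cos(u+t)|>\pi/S\}$ is invariant under $\psi_t$. Define

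$$z_{nn'}(t)=N\cdot\operatorname{meas}\{p\in\mathcal T_n\cap U_t:\ \psi_t(p)\in\mathcal T_{n'}\}. \tag{5}$$

This matrix is symmetric and its row sums are at most one. If $z_{nn'}(t)>0$, then $\cos(u_n+t)$ and $\cos(u_{n'}+t)$ have opposite signs. So $z(t)$ is a fractional matching in a bipartite graph. By the Birkhoff–von Neumann theorem, it is the mean of a random matching.

The *crossing rule* draws such a matching at time $t_\ell$, independently for each round, and uses its pairs as VCs. Paired satellites are each within $h/2$ of a common point, so range $r\ge h$ suffices. The whole schedule can be computed in advance from the orbits.

## IV. Consensus Analysis

We first find how much a single round can achieve.

**Theorem 1 (Optimal Gap of a Local Round).**

*(a) Let $r\ge h$. At a uniformly random time in an epoch, the crossing rule has gap at least $\gamma-\pi/S$. Another rule with VCs of size at most two has gap at least $2\gamma/3$.*

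*(b) For every $\varepsilon>0$ there is $r_0(\iota,\varepsilon)>0$ with the following property. If $h,r\le r_0$, there is an $f$ with $\mathcal D(f)=1$ such that every local round, at any time and with VCs of any cardinality, satisfies $\mathcal D(Wf)\ge1-\gamma-\varepsilon$. Furthermore, any $k$ local rounds satisfy*

$$\mathcal D(W_k\cdots W_1f)^{1/2}\ge1-\sqrt{k(\gamma+\varepsilon)}. \tag{6}$$

*Proof:* See Appendix B.

**Proposition 1 (Value of the Gap).** *If $\min\{a^2,1-a^2\}\le1/9$, then $\gamma=\frac12\min\{a^2,1-a^2\}$. Otherwise $1/18\le\gamma\le1/6$. In particular,*

$$\gamma=\tfrac12\tan^4(\iota/2)\quad(\iota\le60^\circ),\qquad \gamma=\frac{2\cos\iota}{(1+\cos\iota)^2}\quad(\iota\ge88.4^\circ).$$

*Proof:* See Appendix C.

**Remark 2 (Interpretation of Theorem 1).** As $h\le r\to0$, the optimal gap tends to $\gamma$, and VCs larger than pairs do not increase this limit. The bound $2\gamma/3$ is already useful at realistic sizes. For $P=72$, $S=22$ and $\iota=53^\circ$ at altitude 550 km, it gives a gap above $0.020$ with links shorter than 2600 km. By comparison, any round whose VCs each lie in two adjacent planes has gap at most $\sin^2(\pi/P)<0.002$, as the vector $f_n=e^{i\varphi_n}$ shows.

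## V. Optimized Idle Times

No round can increase the disagreement, so one might expect additional rounds to help. Our main result shows that they help only up to a point.

**Theorem 2 (Idle-Time Law).** *For every $\iota$ there is $h_0(\iota)>0$ such that the following holds when $h\le h_0$ and $r\ge h$. For $1\le L\le S$, the halving time of the crossing rule satisfies*

$$\frac{\Lambda}{408}\le K^\star\le\lceil2500\,\Lambda\rceil,\qquad\text{where}\quad \Lambda=L+\frac1{\gamma L}. \tag{7}$$

*In particular, the minimum halving time over these $L$ is $\Theta(\gamma^{-1/2})$, and this order is attained at $L\asymp\gamma^{-1/2}$.*

*Proof:* See Appendix D.

**Remark 3 (Interpretation of Theorem 2).** The term $1/(\gamma L)$ is the time needed to perform the order $1/\gamma$ rounds that (6) requires. The term $L$ is the cost of aggregating too often. A northbound satellite then gives half of its model to a southbound one before it has carried that model far, so transport across latitudes becomes a random walk. When $P=S=L=\sqrt N$, halving takes $\Theta(\sqrt N)$ epochs. With suitable idling it takes a number of epochs independent of $N$. We have not optimized the constants in (7).

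We next show that more elaborate protocols cannot improve the order of the optimum.

**Proposition 2 (Speed Limit).** *Consider a protocol with $k$ local rounds in $K$ epochs, in which the members of a VC may exchange arbitrary messages and retain arbitrary memory. Suppose that for every input $f$, the satellites estimate its mean with average mean-square error at most $\mathcal D(f)/4$. Then*

$$K\ge\frac{\cos\iota}{2\sin^2\iota}-O_\iota(h+kr).$$

*For $\iota\le60^\circ$, the leading term is at least $\gamma^{-1/2}/13$.*

*Proof:* See Appendix E.

Thus, for $\iota\le60^\circ$, the choice $L\asymp\gamma^{-1/2}$ is order-optimal in two ways at once. Its time is optimal among all protocols with $h+kr\to0$. Its total of $\Theta(1/\gamma)$ rounds is optimal among all short-range averaging schedules.

## VI. ML Convergence Without a Spanning Tree

The preceding results use links as long as the spacing between satellites. Much shorter links also work.

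**Theorem 3 (Consensus Below the Connectivity Threshold).** *Let $\kappa^{-1}\le P/S\le\kappa$. There are $c,C>0$, depending only on $\iota$ and $\kappa$, such that the following hold for $N\ge C$.*

*(a) If $r\le cN^{-1/2}$, the graph of feasible ISLLs is disconnected at every time.*

*(b) If $r\ge CN^{-2/3}$, a rule with VCs of size at most two, applied at a uniformly random time in an epoch, has gap at least $c\min\{1,Nr^2\}$.*

*Proof:* See Appendix F.

We now pass from consensus to learning, following the standard analysis of decentralized stochastic gradient descent (SGD) [16].

**Assumption 1 (Losses and Sampling).** The local losses $F_n$ are $\beta$-smooth, their average $F$ is bounded below by $F^\star$, and $\frac1N\sum_n\|\nabla F_n-\nabla F\|^2\le\zeta^2$ everywhere. Given the past and the aggregation schedule, stochastic gradients are unbiased, independent across satellites, and have variance at most $\sigma^2$.

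**Corollary 1 (Learning with Local Rounds Only).** *Let all satellites start from $\omega_0$ and perform $e$ SGD steps per epoch at fixed times. Let the aggregation schedule have halving time $K^\star$, put $Q=3eK^\star$, and take a step size $\eta\le1/(4\beta Q)$. Under Assumption 1, the average model $\bar\omega_s$ before step $s$ satisfies*

$$\frac1T\sum_{s=0}^{T-1}\mathbb E\|\nabla F(\bar\omega_s)\|^2\le\frac{2(F(\omega_0)-F^\star)}{\eta T}+\frac{\beta\eta\sigma^2}N+\beta^2\eta^2\big(3Q\sigma^2+6Q^2\zeta^2\big).$$

*The expected disagreement, averaged over these steps, is at most $\eta^2(3Q\sigma^2+6Q^2\zeta^2)$.*

*Proof:* See Appendix G.

With the optimal idle time, $Q=O(e\gamma^{-1/2})$, independently of $N$. With one round of Theorem 3 per epoch, $Q=O(e/\min\{1,Nr^2\})$. In both cases $\eta\asymp T^{-1/2}$ gives the inverse-square-root rate obtained in [1] with global aggregations.

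## VII. Conclusion and Future Work

In a Walker-Delta shell, pairwise aggregations between crossing satellites can replace the global spanning tree. The inclination determines their gap, and both too little and too much idling slow them down. Three questions remain open: a closed form for (3) between $60^\circ$ and $88.4^\circ$, the smallest link range at which Theorem 3(b) holds, and the idle-time law for constellations with several shells.

## Appendix A: Proof of Lemma 1

We have $\cos\theta+i\cos\iota\sin\theta=\cos^2(\iota/2)(e^{i\theta}+ae^{-i\theta})\ne0$. Equal heights in (1) force $\theta'=\theta$ or $\theta'=\pi-\theta$. In the first case, the positions agree exactly when $\varphi'=\varphi$. In the second, they agree exactly when

$$e^{i(\varphi'-\varphi)}=-\frac{e^{i\theta}+ae^{-i\theta}}{e^{-i\theta}+ae^{i\theta}}=b(\xi),$$

which means $p'=\psi_t(p)$.

Replacing $\theta$ by $\pi-\theta$ conjugates $\xi$ and $b(\xi)$, so $\psi_t$ is an involution. It reflects $u$ and translates $\varphi$ by a function of $u$, so it preserves measure. Hence $R_t$ is an orthogonal projection.

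Since $e^{i(\pi-2\theta)}=\xi^{-1}$, we have $\chi\circ\psi_t=g_\chi(\theta)\chi$, which gives (4). The function $g_\chi$ has period $\pi$ and mean $\mu_{m,j}$. Averaging over $t$ gives the last identity of the lemma. Averaging over $u$ gives $\|R_t\chi\|_{L^2}^2=\langle R_t\chi,\chi\rangle_{L^2}=\gamma_\chi$. ∎

## Appendix B: Proof of Theorem 1

We identify a function $G$ on $\mathbb T^2$ with the vector $(G(p_n))_n$. Comparing $G$ with its value at the center of each tile gives

$$\big|\,\|G\|-\|G\|_{L^2}\big|\le h\operatorname{Lip}(G). \tag{8}$$

Conversely, $\tilde f$ denotes the function equal to $f_n$ on $\mathcal T_n$. It has the same mean and norm as $f$. A nontrivial character with $|m|<P$ and $|j|<S$ sums to zero over the satellites: sum within each plane if $j\ne0$, and across planes otherwise.

### A. Achievability

At a fixed time $t$, the definition (5) gives

$$\mathbb E\|(I-W)f\|^2=\frac1{4N}\sum_{n,n'}z_{nn'}|f_n-f_{n'}|^2=\int_{U_t}|R_t\tilde f|^2 .$$

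Since $U_t^c$ is invariant under $\psi_t$, we have $\int_{U_t^c}|R_t\tilde f|^2\le\int_{U_t^c}|\tilde f|^2$. Each label lies in $U_t^c$ for a fraction $\frac2\pi\arcsin\frac\pi S\le\frac\pi S$ of an epoch. Let $\mathcal E(f)$ be the average of $\mathbb E\|(I-W)f\|^2$ over an epoch. Lemma 1 yields

$$\mathcal E(f)\ge\sum_{\chi\ne1}\gamma_\chi|\langle\tilde f,\chi\rangle_{L^2}|^2-\frac\pi S\|f\|^2. \tag{9}$$

For $f$ of mean zero, this is at least $(\gamma-\pi/S)\|f\|^2$. By (2), the first claim follows.

For the second rule, replace $U_t$ by $\mathbb T^2$ in (5), delete the diagonal, and multiply by $2/3$. Edmonds' theorem [17] states that nonnegative edge weights are the mean of a random matching if every degree is at most one and every odd vertex set $A$ spans weight at most $(|A|-1)/2$. Here degrees are at most $2/3$. A set with $|A|\ge3$ therefore spans weight at most $|A|/3\le(|A|-1)/2$. The resulting matching has $\mathbb E\|(I-W)f\|^2=\frac23\|R_t\tilde f\|_{L^2}^2$, and averaging over $t$ gives gap at least $2\gamma/3$.

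### B. Converse

Fix $\chi\ne1$ with $\gamma_\chi<\gamma+\varepsilon/2$, and take $f=\chi$. For small $h$, this vector has mean zero and norm one.

The function $\chi-R_t\chi$ is invariant under $\psi_t$. By Lemma 1, it equals $\Psi_t(x(p,t))$ for some function $\Psi_t$ on the latitude band. The map $x(\cdot,0)$ is a continuous surjection from a compact space onto the band, hence a quotient map. So $\Psi_0$ is continuous. Also $\Psi_t=e^{-ijt}\Psi_0$, so all the $\Psi_t$ share a modulus of continuity $\varpi$.

Every VC has diameter at most $r$. Using (8), every local round therefore satisfies

$$\|(I-W)\chi\|\le\varpi(r)+\|R_t\chi\|\le\varpi(r)+\sqrt{\gamma_\chi}+O(h)\le\sqrt{\gamma+\varepsilon}$$

once $r$ and $h$ are small. By (2), this proves the one-round bound.

Now put $v_k=\chi-W_k\cdots W_1\chi$. Then $v_k=(I-W_k)\chi+W_kv_{k-1}$, and these two terms are orthogonal. Induction gives $\|v_k\|^2\le k(\gamma+\varepsilon)$, which proves (6). ∎

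## Appendix C: Proof of Proposition 1

Put $y=a^2$. We have $\mu_{-m,-j}=\mu_{m,j}$, and $\mu_{0,j}=0$ for $j\ne0$. Since $b$ is analytic in the unit disc, it suffices to consider $m\ge1$ and $j\ge0$. Direct expansion gives

$$\mu_{m,0}=(-a)^m,\qquad \mu_{m,1}=m(-a)^{m-1}(1-y).$$

Thus the supremum of the nontrivial $\mu_{m,j}$ is at least $\max\{y,\,1-y,\,3y(1-y)\}\ge2/3$. The proposition follows once we show that

$$\mu_{m,j}\le\max\{y,\ 1-y,\ 8/9\}. \tag{10}$$

This is clear for $j=0$, and for $j=1$ when $m=1$ or $m$ is even. For $j=1$ and $m=2k+1\ge3$, maximizing over $y$ gives the bound $\frac{2k+1}{k+1}\big(\frac k{k+1}\big)^k$. It equals $3/4$ for $k=1$ and is at most $2\cdot\frac49$ for $k\ge2$.

Let $j\ge2$ and write $c_j=\mu_{m,j}$. Comparing coefficients in $(\xi-a)(1-a\xi)(b^m)'=m(1-y)b^m$ gives

$$a(j+1)c_{j+1}+a(j-1)c_{j-1}=D_jc_j,\qquad D_j=(1+y)j-(1-y)m.$$

By Parseval's identity, the squares of the coefficients sum to one. Assume $c_j\ne0$ and put $\varrho=(1-c_j^2)/c_j^2$. Applying the Cauchy–Schwarz inequality to the recurrence at $j$ and at $j\pm1$ gives

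$$D_j^2\le2y(j^2+1)\varrho,\qquad yj^2c_j^2\le A_\pm\,(c_{j\pm1}^2+c_{j\pm2}^2),$$

where $A_\pm=D_{j\pm1}^2+y(j\pm2)^2$. Consequently

$$\varrho\ge yj^2\big(A_+^{-1}+A_-^{-1}\big)\ge\frac{4yj^2}{A_++A_-}.$$

Since $A_++A_-=2[D_j^2+(1+y)^2+y(j^2+4)]$, we obtain

$$2yj^2\le\varrho\,\big[2y(j^2+1)\varrho+(1+y)^2+y(j^2+4)\big]. \tag{11}$$

Multiplying by $4/j^2$ and using $j\ge2$ gives

$$8y\le\varrho\,\big[10y\varrho+(1+y)^2+8y\big]. \tag{12}$$

Suppose that $c_j\ge\max\{1-y,8/9\}$. Then $\varrho\le17/64$.

- If $y\ge1/9$, then $(1+y)^2\le100y/9$, so the bracket in (12) is at most $22y$.
- If $y\le1/9$, the bracket is at most $22/9$, and $\varrho\le y(2-y)/(1-y)^2\le153y/64$.

In both cases the right side of (12) is below $6y$. This contradiction proves (10). ∎

We record a consequence for later use: *the set $\mathcal S=\{\chi\ne1:\gamma_\chi<1/20\}$ is finite, and its members have distinct indices $m$.* Indeed, its members have $\mu_{m,j}>9/10$, so Parseval's identity allows at most one $j$ for each $m$. They also have $\varrho<1/4$, so (11) bounds $|j|$. Finally, $\mu_{m,j}\to0$ as $m\to\infty$ for fixed $j$, because $b^m\to0$ locally uniformly in the disc.

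## Appendix D: Proof of Theorem 2

Write $f_\ell=W_\ell f_{\ell-1}$ and $\theta_n=u_n+t$. We use two properties that hold for every realization of the crossing rule at time $t$.

- If $n$ and $n'$ are paired, some $p\in\mathcal T_n$ has $\psi_t(p)\in\mathcal T_{n'}$.
- If $n$ is unpaired, then $|\cos\theta_n|\le2\pi/S$. Otherwise $\mathcal T_n\subset U_t$, and row $n$ of (5) sums to one.

### A. Lower Bound

Applying (6) with $r=h$ and $\varepsilon=\gamma$ gives $K^\star\ge1/(8\gamma L)$. It remains to prove $K^\star>L/400$, since the two bounds together give $\Lambda\le408K^\star$.

Let $\mathbf s(t)=(\sin\theta_n)_n$ and $\mathbf c(t)=(\cos\theta_n)_n$. The vector $\mathbf s(t)$ has mean zero and norm $1/\sqrt2$. The map $\psi_t$ preserves $\sin\theta$ and negates $\cos\theta$. The two properties above therefore give

$$\|(I-W_\ell)\mathbf s(t_\ell)\|\le\pi/S,\qquad\|W_\ell\mathbf c(t_\ell)\|\le2\pi/S .$$

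Take $t_0=0$ and $f_0=\mathbf s(0)$. Define $\tau_\ell=t_\ell-t_{\ell-1}\le2\pi/L$, $\Pi_\ell=\prod_{k\le\ell}\cos\tau_k$, and $v_\ell=f_\ell-\Pi_\ell\mathbf s(t_\ell)$. Since $\mathbf s(t_{\ell-1})=\cos\tau_\ell\,\mathbf s(t_\ell)-\sin\tau_\ell\,\mathbf c(t_\ell)$, we have

$$v_\ell=W_\ell\big[v_{\ell-1}-\Pi_{\ell-1}\sin\tau_\ell\,\mathbf c(t_\ell)\big]-\Pi_\ell(I-W_\ell)\mathbf s(t_\ell).$$

The two terms are orthogonal, so

$$\|v_\ell\|^2\le\big(\|v_{\ell-1}\|+2\pi\tau_\ell/S\big)^2+(\pi/S)^2 .$$

By induction, $\|v_\ell\|\le\frac\pi S(\sqrt\ell+2t_\ell)$.

Suppose $K\le L/400$. Since $L\le S$, we get $\|v_{KL}\|\le\pi/20+\pi^2/200<0.21$. Also $\Pi_{KL}\ge1-\frac12\sum\tau_\ell^2\ge1-\pi^2K/L>0.97$. Hence $\|f_{KL}\|>0.47>\|f_0\|/2$ for every realization, so $K^\star>L/400$.

### B. Upper Bound

Let $f_0$ have mean zero and norm one. Put $\delta_\ell=f_{\ell-1}-f_\ell$ and $d_\ell=\|\delta_\ell\|$. The vector $\delta_\ell$ lies in the range of $I-W_\ell$, and (2) gives $\sum_\ell d_\ell^2\le1$.

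For the finite set $\mathcal S$ of Appendix C, define $\alpha(f)=(\langle f,\chi\rangle)_{\chi\in\mathcal S}$. For small $h$, these characters are orthonormal as vectors, so $|\alpha(f)|\le\|f\|$. Below, $o(1)$ denotes a quantity that depends only on $\iota$ and $h$ and tends to zero with $h$.

*Step 1: Modes outside $\mathcal S$.* For each $k$, the slots $k+1,\dots,k+L$ cover one period of the rule, and their rounds are independent of $f_k$. Hence

$$L\,\mathbb E\mathcal E(f_k)=\sum_{\ell=k+1}^{k+L}\mathbb E\|(I-W_\ell)f_k\|^2 .$$

Since $(I-W_\ell)f_\ell=0$, each squared norm on the right is at most $\|f_k-f_\ell\|^2\le L\sum_{l=k+1}^{k+L}d_l^2$. Summing over $k<KL$ gives $\sum_k\mathbb E\mathcal E(f_k)\le L^2$.

For $\chi\in\mathcal S$, we have $\langle\tilde f_k,\chi\rangle_{L^2}=\langle f_k,\chi\rangle+O_\iota(h)$. So (9) implies $\|f_k\|^2\le20\,\mathcal E(f_k)+|\alpha(f_k)|^2+o(1)$. The norms $\|f_k\|$ are nonincreasing, and therefore

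$$\mathbb E\|f_{KL}\|^2\le\frac{20L}K+\frac1{KL}\sum_{k<KL}\mathbb E|\alpha(f_k)|^2+o(1). \tag{13}$$

*Step 2: A corrector for the modes in $\mathcal S$.* For $\chi\in\mathcal S$, define

$$H_\chi(\theta)=\int_{\pi/2}^{\theta}\Big(\frac{1-g_\chi(s)}2-\gamma_\chi\Big)ds .$$

The integrand has period $\pi$ and mean zero, so $H_\chi$ has period $\pi$. Because $|g_\chi|=1$, we have $\operatorname{Re}\frac{1-g_\chi}2=\big|\frac{1-g_\chi}2\big|^2$. This nonnegative function has mean $\gamma_\chi$. Integrating over at most one period, and using Cauchy–Schwarz for the second bound, gives

$$|\operatorname{Re}H_\chi|\le\pi\gamma_\chi,\qquad|H_\chi|\le\pi\sqrt{\gamma_\chi}.$$

Moreover, $g_\chi(\pi-\theta)=\overline{g_\chi(\theta)}$ implies $H_\chi(\pi-\theta)=-\overline{H_\chi(\theta)}$. Thus $\operatorname{Im}H_\chi$ is invariant under $\psi_t$, and

$$\|R_t(\chi H_\chi)\|_{L^2}\le\|\operatorname{Re}H_\chi\|_\infty+\|\operatorname{Im}H_\chi\|_\infty\|R_t\chi\|_{L^2}\le2\pi\gamma_\chi. \tag{14}$$

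The gain from $\sqrt{\gamma_\chi}$ to $\gamma_\chi$ in (14) is what produces the speed-up.

For $\alpha\in\mathbb C^{\mathcal S}$, let $|\alpha|_*^2=\sum|\alpha_\chi|^2/\gamma_\chi$, so that $|\alpha|\le|\alpha|_*\le|\alpha|/\sqrt\gamma$. Define

$$G_\alpha=\sum_{\chi\in\mathcal S}\alpha_\chi\chi,\qquad V_\alpha(t)=\sum_{\chi\in\mathcal S}\frac{\alpha_\chi}{\gamma_\chi}R_t\chi,\qquad\Theta_\alpha(t)=\sum_{\chi\in\mathcal S}\frac{\alpha_\chi}{\gamma_\chi}H_\chi(u+t)\,\chi .$$

Then $\partial_t\Theta_\alpha=V_\alpha-G_\alpha$ and $R_tV_\alpha(t)=V_\alpha(t)$. The summands have distinct indices $m$, so they are orthogonal in $L^2$, both before and after applying $R_t$. This gives the following $L^2$ estimates:

- $V_\alpha$ and $\partial_t\Theta_\alpha$ have norm at most $|\alpha|_*$, and $\Theta_\alpha$ has norm at most $\pi|\alpha|_*$.
- $R_t\Theta_\alpha(t)$ has norm at most $2\pi|\alpha|$, by (14).
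- $R_tG_\alpha$ has squared norm $\sum\gamma_\chi|\alpha_\chi|^2$.

*Step 3: Transfer to the finite shell.* The map $\psi_t$ is Lipschitz uniformly in $t$, and it fixes the labels with $\cos\theta=0$. Let $W$ be any realization of the rule at time $t$, and let $G$ be Lipschitz. The two properties of the rule show that $(I-W)G=R_tG+O_\iota(h\operatorname{Lip}G)$ at every satellite.

All functions in Step 2 have Lipschitz constants $O_\iota(|\alpha|)$. Together with (8), this gives, for small $h$,

$$\|V_\alpha\|,\ \|\partial_t\Theta_\alpha\|\le2|\alpha|_*,\qquad\|\Theta_\alpha\|\le4|\alpha|_*, \tag{15}$$

$$\|WV_\alpha(t)\|\le o(1)|\alpha|,\qquad\|(I-W)\Theta_\alpha(t)\|\le7|\alpha|, \tag{16}$$

and $\|(I-W)G_\alpha\|^2\le4\sum\gamma_\chi|\alpha_\chi|^2$. Apply the last bound with $\alpha_\chi=\langle\delta_\ell,\chi\rangle/\gamma_\chi$. We obtain $|\alpha(\delta_\ell)|_*^2=\langle\delta_\ell,(I-W_\ell)G_\alpha\rangle\le2d_\ell|\alpha(\delta_\ell)|_*$, that is,

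$$|\alpha(\delta_\ell)|_*\le2d_\ell. \tag{17}$$

*Step 4: The modified energy.* Define $\Phi(f,t)=\operatorname{Re}\langle f,\Theta_{\alpha(f)}(t)\rangle$. By (15), $|\Phi|\le4/\sqrt\gamma$ whenever $\|f\|\le1$. Let $s_\ell=\pi\ell/L$, and abbreviate $\alpha=\alpha(f_{\ell-1})$.

We first advance time across slot $\ell$. The time $t_\ell$ is uniform in this slot and independent of $f_{\ell-1}$, and $\langle f_{\ell-1},G_\alpha\rangle=|\alpha|^2$. Therefore

$$\mathbb E\big[\Phi(f_{\ell-1},s_\ell)-\Phi(f_{\ell-1},s_{\ell-1})\big]=\frac\pi L\,\mathbb E\big[\operatorname{Re}\langle f_{\ell-1},V_\alpha(t_\ell)\rangle-|\alpha|^2\big].$$

Writing $f_{\ell-1}=\delta_\ell+W_\ell f_{\ell-1}$ and using (15) and (16), the inner product has modulus at most $2d_\ell/\sqrt\gamma+o(1)$.

We next apply the aggregation:

$$\Phi(f_\ell,s_\ell)-\Phi(f_{\ell-1},s_\ell)=-\operatorname{Re}\langle\delta_\ell,\Theta_\alpha(s_\ell)\rangle-\operatorname{Re}\langle f_\ell,\Theta_{\alpha(\delta_\ell)}(s_\ell)\rangle .$$

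In the first term, replacing $s_\ell$ by $t_\ell$ costs at most $2\pi d_\ell/(L\sqrt\gamma)$ by (15). After this replacement, the term is at most $7d_\ell$ by (16). The second term is at most $8d_\ell$ by (15) and (17).

Sum both increments over $\ell\le KL$ and use $\sum_{\ell\le KL}d_\ell\le\sqrt{KL}$. This gives

$$\frac\pi L\sum_{k<KL}\mathbb E|\alpha(f_k)|^2\le\frac8{\sqrt\gamma}+\Big(15+\frac{4\pi}{L\sqrt\gamma}\Big)\sqrt{KL}+K\,o(1).$$

Divide by $\pi K$, use $\gamma^{-1/2}\le\Lambda/2$, and substitute into (13):

$$\mathbb E\|f_{KL}\|^2\le22\,\Lambda/K+9\sqrt{\Lambda/K}+o(1).$$

For $K\ge2500\Lambda$, the right side is at most $0.19+o(1)$. This is below $1/4$ when $h\le h_0(\iota)$. ∎

## Appendix E: Proof of Proposition 2

By (1), longitude increases at rate $\cos\iota/(1-\sin^2\iota\sin^2\theta)$, which lies in $[\cos\iota,1/\cos\iota]$. A local round moves information by $O_\iota(r)$ in longitude. A satellite's output therefore depends only on inputs whose initial longitudes lie in an arc of length

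$$w=\pi K\sin^2\iota/\cos\iota+O_\iota(kr).$$

This arc has a fixed offset from the satellite's final longitude.

At any time, longitude is a Lipschitz function on $\mathbb T^2$ and is uniformly distributed under the uniform measure. Using the tiles, the fraction of satellites in any arc of longitudes equals its relative length up to $O_\iota(h)$.

Consider two inputs $f^\pm$, equal to $\pm2$ on satellites with initial longitude in $[0,\pi)$ and zero elsewhere. Their means are $\pm(1+O_\iota(h))$, and $\mathcal D(f^\pm)\le1$. A fraction at least $(\pi-w)/(2\pi)-O_\iota(h)$ of the satellites can see only zeros, so their outputs have the same law under both inputs.

For one of the two inputs, the average mean-square error is then at least $(\pi-w)/(2\pi)-O_\iota(h)$. This forces $w\ge\pi/2-O_\iota(h)$, which is the claimed bound. For $\iota\le60^\circ$, we have $a\le1/3$ and $a=\sqrt{2\gamma}$, so

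$$\frac{\cos\iota}{2\sin^2\iota}=\frac{1-a^2}{8a}\ge\frac1{9\sqrt{2\gamma}}\ge\frac1{13\sqrt\gamma}.\qquad∎$$

## Appendix F: Proof of Theorem 3

Constants in this appendix depend only on $\iota$ and $\kappa$.

### A. The Rule and Disconnection

Let $\mathcal B$ be the latitude band where $|\sin\theta|\le0.9$. The northbound labels and the southbound labels each map onto $\mathcal B$ by a bi-Lipschitz bijection. Hence two satellites in $\mathcal B$ with the same direction are at distance at least $c_0N^{-1/2}$.

Assume $r\le c_0N^{-1/2}/3$. For part (b), a larger range can simply be reduced to this value. Each satellite in $\mathcal B$ then has at most one neighbor in $\mathcal B$: any neighbor has the opposite direction, and two such neighbors would be within $2r$ of each other. Our rule uses these pairs as VCs.

For large $N$, at every time some satellite has $|\sin\theta|\le1/2$. Every satellite within two hops of it lies in $\mathcal B$, so its connected component has at most two members. This proves (a).

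### B. Frequency of Encounters

Let $\nu$ be the image under $\Gamma$ of the uniform probability measure on $J=[\pi/8,\pi/4]$. Let $\phi_r$ be a smooth probability density on $\mathbb T^2$ supported in $[-r/4,r/4]^2$, obtained by rescaling a fixed bump function. Put $w=\nu*\phi_r$. Then $0\le w\le C/r$, since $\phi_r\le C/r^2$ and $\nu$ gives mass $O(r)$ to any square of side $r$.

Suppose $v\in\mathcal G$ has $w(v)>0$. Then $v$ is within $r/4$ of some $\Gamma(\theta_0)$, with $\theta_0\in J$, in each coordinate. For any $p=(\varphi,u)\in\mathcal G$, the satellites $p$ and $p+v$ are within $r/2$ at time $\theta_0-u$. They remain within range and inside $\mathcal B$ for a time $r/4$ on either side. They are therefore paired with probability at least $r/(2\pi)\ge cr^2w(v)$.

Expanding $f$ in the characters of $\mathcal G$ gives

$$\mathbb E\|(I-W)f\|^2\ge cr^2\sum_{v\in\mathcal G}w(v)\|f-f(\cdot+v)\|^2=2cNr^2\sum_\chi|\langle f,\chi\rangle|^2\big(M_1-\operatorname{Re}M_\chi\big), \tag{18}$$

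where $M_\chi=\frac1N\sum_{v\in\mathcal G}w(v)\overline{\chi(v)}$.

### C. Fourier Estimate

We estimate $M_\chi$ by the classical method for counting lattice points near a curve. Van der Corput's lemma [18] states that $|\int_Je^{i\phi}|\le C\lambda^{-1/2}$ if $|\phi''|\ge\lambda$, and $|\int_Je^{i\phi}|\le C/\lambda$ if $\phi'$ is monotone with $|\phi'|\ge\lambda$.

Write $\Gamma=(\Gamma_1,\Gamma_2)$. Then $\Gamma_2'=-2$ and $\Gamma_1'(\theta)=2(1-a^2)/(1+2a\cos2\theta+a^2)$, so $\Gamma_1''$ does not vanish on $J$. For $k=(m,j)\ne0$, apply the lemma to the phase $m\Gamma_1+j\Gamma_2$. Use the first-derivative bound if $|j|\ge C|m|$ and the second-derivative bound otherwise. This gives $|\hat\nu(k)|\le C|k|^{-1/2}$.

The phase is nonconstant, so $|\hat\nu(k)|<1$ for every $k\ne0$. Together with the decay, this gives $\sup_{k\ne0}|\hat\nu(k)|\le1-4\delta$ for some constant $\delta>0$. Thus $\hat w(0)=1$, and for $k\ne0$,

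$$|\hat w(k)|\le\min\big\{1-4\delta,\ C|k|^{-1/2}(1+r|k|)^{-3}\big\}.$$

By Poisson summation, $M_\chi$ is the sum of $\hat w$ over a coset of the annihilator of $\mathcal G$ in $\mathbb Z^2$. By the character sums noted in Appendix B, distinct points of a coset are at least $\lambda_0=\min\{P,S\}\ge\sqrt{N/\kappa}$ apart in the maximum norm. At most one of them has norm below $\lambda_0/2$. At most $C(A/\lambda_0)^2$ have norm in $[A,2A)$ when $A\ge\lambda_0/2$.

Summing over dyadic $A$, the points of norm at least $\lambda_0/2$ contribute at most

$$C\lambda_0^{-2}\sum_AA^{3/2}(1+rA)^{-3}\le C'N^{-1}r^{-3/2}.$$

This is at most $\delta$ when $r\ge CN^{-2/3}$. Hence $M_1\ge1-\delta$, while $|M_\chi|\le1-3\delta$ for every nontrivial character of $\mathcal G$. Substituting into (18) proves (b). ∎

## Appendix G: Proof of Corollary 1

Let $Y_s$ collect the deviations of the local models from $\bar\omega_s$, and put $\Xi_s=\mathbb E\|Y_s\|^2$. Then

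$$Y_s=-\eta\sum_{l<s}M_{l,s}(A_l+Z_l).$$

Here $A_l$ and $Z_l$ are the exact gradients and the sampling noise at step $l$, each centered across satellites. The matrix $M_{l,s}$ is the product of the aggregations between steps $l$ and $s$. Assumption 1 gives $\mathbb E\|A_l\|^2\le2\zeta^2+2\beta^2\Xi_l$.

Divide time into blocks of $K^\star$ epochs. Put $w_{l,s}=2^{-k}$ when exactly $k$ complete blocks lie between steps $l$ and $s$. Each block is independent of its past and reduces the mean square of a centered vector by a factor of four. So $M_{l,s}$ multiplies the mean squares of $A_l$ and $Z_l$ by at most $w_{l,s}^2$.

Both $\sum_lw_{l,s}$ and $\sum_sw_{l,s}$ are at most $eK^\star(1+1+\frac12+\cdots)=Q$. Given the schedule, the noise terms are martingale differences. The Cauchy–Schwarz inequality now gives

$$\Xi_s\le2\eta^2Q\sigma^2+2\eta^2Q\sum_{l<s}w_{l,s}\big(2\zeta^2+2\beta^2\Xi_l\big).$$

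Averaging over $s<T$ and using $4\eta^2\beta^2Q^2\le1/4$ yields $\frac1T\sum_s\Xi_s\le\eta^2(3Q\sigma^2+6Q^2\zeta^2)$.

Aggregations preserve the average model. Smoothness and $\eta\beta\le1$ therefore give

$$\mathbb EF(\bar\omega_{s+1})\le\mathbb EF(\bar\omega_s)-\frac\eta2\mathbb E\|\nabla F(\bar\omega_s)\|^2+\frac{\eta\beta^2}2\Xi_s+\frac{\beta\eta^2\sigma^2}{2N}.$$

Summing over $s<T$ completes the proof. ∎
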